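# Coulomb Friction among Identical Discs Is PPAD-Complete, Even at Bounded Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

One time step of planar rigid-body dynamics with Coulomb friction is a linear complementarity problem (LCP) that always has a solution. We determine its complexity for identical free discs, uniform or ring-shaped, centered at points of the square lattice. For every fixed rational friction coefficient $\mu>0$, the problem is PPAD-complete under each of two restrictions. First, it is hard to reach a small constant accuracy, depending on $\mu$, even if the input velocities come from a fixed finite set. Second, it is hard to find an exact solution even if the bandwidth of the LCP is bounded by an absolute constant. The restrictions cannot be combined: at bounded treewidth, an approximate solution can be found in time polynomial in the input size, the largest input speed and the inverse accuracy.

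## 1 Introduction

The linear complementarity problem $\mathrm{LCP}(M,q)$ asks for a vector $z\ge 0$ with $Mz+q\ge 0$ and $z^\top(Mz+q)=0$. One of its main uses is the simulation of rigid bodies in contact, and we consider a particularly simple system of this kind.

Let $V\subset\mathbb Z^2$ be a set of $N$ points. Each $p\in V$ is the center of a disc with diameter $1$, mass $1$ and moment of inertia $1/(4\kappa)$. Thus $\kappa=2$ gives a uniform disc, $\kappa=1$ a thin ring, and $\kappa=5/2$ a uniform ball moving in a plane. There are no walls or joints. The input specifies the velocity $v^0_p\in\mathbb Q^2$ and the rim speed $\omega^0_p\in\mathbb Q$ that each disc would have if there were no contacts.

A *contact* is a pair $e=\{p,p+a\}\subseteq V$, where $a$ is a unit vector. It carries a normal impulse $\lambda_e$ and a friction impulse $\tau_e$. Write $a^\perp$ for $a$ rotated counterclockwise by a right angle. The resulting velocities are

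$$v_p=v_p^0-\sum_{e=\{p,p+a\}}(\lambda_e a+\tau_e a^\perp),\qquad \omega_p=\omega_p^0-\kappa\sum_{e\ni p}\tau_e. \tag{1}$$

The separation speed and the slip at $e$ are

$$\nu_e=(v_{p+a}-v_p)\cdot a,\qquad \gamma_e=(v_{p+a}-v_p)\cdot a^\perp-\omega_p-\omega_{p+a}. \tag{2}$$

Neither depends on which disc of $e$ is called $p$. The problem $\mathrm{Contact}(\mu,\kappa)$ is to find impulses that satisfy the laws of Signorini and Coulomb at every contact:

$$\lambda_e\ge0,\quad \nu_e\ge0,\quad \lambda_e\nu_e=0,\qquad |\tau_e|\le\mu\lambda_e,\quad \tau_e=-\mu\lambda_e\operatorname{sgn}\gamma_e\ \text{ if }\gamma_e\ne0. \tag{3}$$

The impulses form an *$\varepsilon$-solution* if (3) holds after each $\nu_e$ and $\gamma_e$ is changed by at most $\varepsilon$. Throughout, $\mu$ and $\kappa$ are fixed rationals with $1\le\kappa\le5/2$.

This is one step of the time-stepping method of Moreau [15], Stewart and Trinkle [17], and Anitescu and Potra [2]. To write it as an LCP, split $\tau_e=\tau_e'-\tau_e''$ and pair the variables $\lambda_e,\tau_e',\tau_e'',\zeta_e$ with the expressions $\nu_e$, $\zeta_e+\gamma_e$, $\zeta_e-\gamma_e$, $\mu\lambda_e-\tau_e'-\tau_e''$. The matrix is copositive and has at most $22$ nonzero entries in each row and column. For $\mu=0$ the problem is a convex quadratic program and is solvable in polynomial time [13].

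Sumita, Kakimura and Makino [18] showed that the LCP is fixed-parameter tractable when row sparsity, column sparsity and support size are all parameters. They also showed that it is NP-hard with two nonzero entries per row and column. Bimatrix games and rigid-body contact are among their motivating examples. Both always have solutions, so neither is NP-hard unless NP $=$ coNP [14], and the appropriate class is PPAD [16]. Sparse games are PPAD-complete [4, 7].

For contact, Baraff [3] proved that it is NP-complete to decide whether sliding bodies admit non-impulsive contact forces. Time stepping removes that decision problem; see [5] for the history. The difficulty of the remaining search problem has been attributed to the NP-hardness of general nonconvex optimization, and it motivates convex approximations of Coulomb's law [1, 6]. We know of no published hardness proof for this search problem.

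Our main result is that $\mathrm{Contact}(\mu,\kappa)$ is PPAD-complete for every $\mu>0$, and we prove it in two forms. In the first, $\varepsilon$ is a constant and the input velocities come from a finite set, both depending only on $\mu$. This hardness carries over to identical balls in space with the circular friction cone.

The second form concerns structural sparsity. The *width* of $V$ is the largest number of its points on a line $x+y=\text{const}$. Contacts join consecutive such lines, so width $w$ implies that the contact graph has treewidth below $2w$ and that the LCP has bandwidth $O(w)$. We show that exact solutions are hard to find at a width bounded by an absolute constant. Here the input velocities have polynomially many bits. For thin rings, the instance even fits in a horizontal strip of constant height. We complement this with an approximation algorithm for bounded treewidth. The results are collected in Table 1.

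■ **Table 1** Complexity of $\mathrm{Contact}(\mu,\kappa)$ for $1\le\kappa\le5/2$. Hardness holds when the constant $\varepsilon$ is small enough and the constant width is large enough.

| Instance \ Accuracy | constant $\varepsilon$, bounded velocities | exact |
|---|---|---|
| $\mu=0$ | polynomial [13] | polynomial [13] |
| $\mu>0$, bounded width | **polynomial** (Theorem 2) | **PPAD-complete** (Theorem 16) |
| $\mu>0$, general | **PPAD-complete** (Theorem 12) | **PPAD-complete** (Theorem 12) |

We remark that our constants are far from practical values. Also, our matrices are not P-matrices, so we do not address the question of Gärtner and Sprecher [11] on banded P-matrix LCPs.

The reductions start from two known problems: Pure-Circuit, due to Deligkas, Fearnley, Hollender and Melissourgos [8], and the bounded-width fixed point problem of Deligkas, Fearnley and Savani [9]. The obstacle is that we cannot choose the entries of the matrix. Every contact acts on both of its discs, friction may be very weak, and we must control all solutions, including unintended jammed ones. Our basic device is a crossing of two rows of discs. One row is so strongly compressed that it cannot slip, and it acts on the other only as an additional mass. The other row slides past the crossing and pushes on the first in proportion to its own compression. Signals therefore pass in one direction.

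We write $x^+=\max(x,0)$ and $[n]=\{1,\dots,n\}$. Every $\varepsilon$-solution satisfies

$$\nu_e\ge-\varepsilon,\qquad \lambda_e>0\Rightarrow\nu_e\le\varepsilon,\qquad |\gamma_e|>\varepsilon\Rightarrow\tau_e=-\mu\lambda_e\operatorname{sgn}\gamma_e, \tag{4}$$

and in particular

$$\tau_e>0\Rightarrow\gamma_e\le\varepsilon,\qquad \tau_e<0\Rightarrow\gamma_e\ge-\varepsilon. \tag{5}$$

From now on $\mu>0$. Section 2 contains the upper bounds, and Section 3 analyzes crossing rows of discs. Sections 4 and 5 prove hardness for constant accuracy and for bounded width.

## 2 Algorithm for bounded treewidth

Let $B\ge1$ be a rational bound on the absolute values of all $\omega_p^0$ and of all coordinates of the $v_p^0$.

▶ **Lemma 1.** *Every instance has a solution with $\lambda_e<2N^2B$ for all $e$, and the problem of finding a solution is in PPAD.*

Proof. Let $C=2N^2B$. On the box $0\le\lambda_e\le C$, $|\tau_e|\le\mu C$, consider the map

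$$\lambda_e\mapsto\max(0,\min(C,\lambda_e-\nu_e)),\qquad \tau_e\mapsto\max(-\mu\lambda_e,\min(\mu\lambda_e,\tau_e-\gamma_e)).$$

It maps the box to itself and is built from rational affine functions, $\min$ and $\max$. Such a map has a rational fixed point, and finding one is in PPAD [10].

At a fixed point, $\lambda_e\nu_e\le0$ and $\tau_e\gamma_e\le0$ for all $e$. By (1) and (2),

$$\sum_p\Bigl(v_p\cdot(v_p-v_p^0)+\tfrac1\kappa\,\omega_p(\omega_p-\omega_p^0)\Bigr)=\sum_e(\lambda_e\nu_e+\tau_e\gamma_e)\le0 .$$

The Cauchy–Schwarz inequality gives $\sum_p\|v_p-v_p^0\|^2\le3NB^2$. Equation (1) also gives $\sum_e\lambda_e=\sum_p(p-o_p)\cdot(v_p-v_p^0)$, where $o_p$ is a point chosen once in the connected component of $p$. Hence $\sum_e\lambda_e\le\sqrt3N^2B<C$. The upper truncation is thus inactive, and the fixed point satisfies (3). ◀

The algorithm combines discretization with dynamic programming, as Kearns, Littman and Singh [12] did for graphical games.

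▶ **Theorem 2.** *Let $0<\varepsilon\le1/2$. If the contact graph has treewidth at most $k$, where $k\ge1$, then an $\varepsilon$-solution can be found in time $(NB/\varepsilon)^{O(k)}$ times a polynomial in the input size.*

Proof. Let $\delta=\varepsilon/(100(1+\mu))$. Take a solution from Lemma 1, and round each $\lambda_e$ and each $\tau_e/\mu$ toward zero to a multiple of $\delta$. Rounding preserves each of the relations $\lambda_e=0$, $|\tau_e|\le\mu\lambda_e$ and $\tau_e=\pm\mu\lambda_e$. Each $\nu_e$ or $\gamma_e$ depends on at most $14$ impulses, with coefficients of absolute value at most $7$. The rounded vector is therefore an $\varepsilon$-solution.

To find an $\varepsilon$-solution on this grid, give each disc a variable that lists the impulses at its at most four contacts. The variable has $(NB/\varepsilon)^{O(1)}$ possible values. All constraints concern two discs in contact, so dynamic programming over a tree decomposition applies. ◀

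## 3 Assemblies of discs

A *run* $R$ is a sequence of lattice points $p_1,\dots,p_l$ whose consecutive differences all equal one unit vector $\vec R$. Let $d\ge500$ be an integer, and put $D=2d+4$.

▶ **Definition 3.** An *assembly* is a finite family of runs with the following properties and data.

1. Parallel runs are disjoint, and every contact in the union joins consecutive discs of a run. A disc that lies on two runs is a *junction*.
2. Each run $R$ has a rational *bias* $b_R$ and a distinguished disc, its *gate*. The two ends, the gate and the junctions of a run are distinct, and any two of them are at distance at least $D$.
3. Some junctions are *active*. An active junction $c$ has a sign $\sigma_c=\pm1$, and one of its runs is its *driver* and the other its *receiver*. On each run, the junctions that it drives come after the gate, and all its other junctions come before the gate.

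Let $\ell$ bound the number of discs on a run, and let $J\le\ell$ bound the number of junctions on a run. Choose $W>0$ with $W\ge|b_R|$ for all $R$, and put $P=11\ell W+6W/\mu$. The input velocities are as follows.

- The first disc of a run $R$ has velocity $P\vec R$, and its gate has velocity $(b_R-P)\vec R$.
- If $c$ is an active junction with receiver $R$, then the $d+1$ discs of the driver on each side of $c$ have velocity $\sigma_cW\vec R$.
- All other velocities and all rim speeds are zero.

In this section we fix an arbitrary $\varepsilon$-solution of this instance, where $0\le\ell\varepsilon\le W/1000$.

We first write (1) and (2) along a run $R$. Let $\lambda_j,\tau_j,\nu_j,\gamma_j$ refer to the contact $\{p_j,p_{j+1}\}$, with zero impulses for $j=0$ and $j=l$. The *axial velocities* $u_j=v_{p_j}\cdot\vec R$ satisfy

$$u_j=f_j+\lambda_{j-1}-\lambda_j,\qquad \nu_j=u_{j+1}-u_j. \tag{6}$$

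Here $f_j=v^0_{p_j}\cdot\vec R$ unless $p_j$ is a junction. At a junction, $f_j\vec R$ is the friction impulse exerted on $p_j$ by the other run. If neither $p_j$ nor $p_{j+1}$ is a junction, then

$$\gamma_j=\gamma_j^0+2(1+\kappa)\tau_j+(\kappa-1)(\tau_{j-1}+\tau_{j+1}), \tag{7}$$

where the input slip satisfies $|\gamma_j^0|\le W$.

Now let $c$ be a junction and $a$ one of the four unit vectors. The subscript $(a,j)$ refers to the contact $\{c+(j-1)a,\,c+ja\}$. Equation (7) holds with $\gamma^0_{a,j}=0$ for $2\le j\le d+1$, and

$$\gamma_{a,1}=W_a+(1+\kappa)\tau_{a,1}+(\kappa-1)\tau_{a,2}+\phi-v_c\cdot a^\perp, \tag{8}$$

where $W_a=v^0_{c+a}\cdot a^\perp$ and $\phi=\kappa\sum_{a'}\tau_{a',1}$, summed over the four directions. The run parallel to $a$ exerts the friction impulse $(\tau_{-a,1}-\tau_{a,1})a^\perp$ on $c$.

The first lemma bounds friction independently of $P$. The large value of $P$ then prevents slipping before the gates.

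▶ **Lemma 4.** *We have $|\tau_e|\le5W$ at every contact and $|u_j|\le W/50$ on every run. Every contact $e$ before the gate of its run satisfies $\lambda_e>0$ and $|\gamma_e|\le\varepsilon$.*

Proof. Let $T$ and $U$ be the maxima of $|\tau_e|$ and $|u_j|$ over the assembly.

Take the longest final part of a run in which all contacts have $\lambda_j>0$. By (6), the $u_j$ and the $f_j$ have the same average over this part. The terms $\pm P$ contribute at most $0$ to the sum of the $f_j$. Junctions and the gate make up at most a $1/1000$ fraction of the part. Hence the average is at most $(2T+W)/1000$.

By (4), $u_l$ exceeds this average by at most $\ell\varepsilon$, and every $u_j$ is at most $u_l+\ell\varepsilon$. The symmetric argument with an initial part, to which $\pm P$ contributes at least $0$, gives the corresponding lower bound. Therefore

$$U\le(2T+3W)/1000. \tag{9}$$

Suppose that $T>0$. If $T$ is attained at a contact that does not involve a junction, then (5) and (7) give $4T\le W+\varepsilon$. Otherwise, consider the junction, and let $r=W+(\kappa-1)T+U+\varepsilon$. By (5) and (8),

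$$\tau_{a,1}>0\Rightarrow(1+\kappa)\tau_{a,1}+\phi\le r,\qquad \tau_{a,1}<0\Rightarrow(1+\kappa)\tau_{a,1}+\phi\ge-r.$$

If $\phi\neq0$, then some $\tau_{a,1}$ has the sign of $\phi$. Thus $|\phi|\le r$, and consequently $(1+\kappa)T\le2r$. This reads $(3-\kappa)T\le2(W+U+\varepsilon)$. In both cases $T\le4(W+U+\varepsilon)$. Together with (9), this yields $T\le5W$ and $U\le W/50$.

For a contact $j$ before the gate, $\lambda_j=\sum_{i\le j}(f_i-u_i)\ge P-11\ell W=6W/\mu$. So $|\tau_j|<\mu\lambda_j$, and $|\gamma_j|\le\varepsilon$ by (4). ◀

Tangential disturbances decay geometrically along a run.

▶ **Lemma 5.** *Let $\delta\ge0$, and let reals $z_1,\dots,z_{d+2}$ satisfy*

$$2(1+\kappa)|z_j|\le(\kappa-1)(|z_{j-1}|+|z_{j+1}|)+\delta\qquad(2\le j\le d+1).$$

*Then $(1+\kappa)z_1+(\kappa-1)z_2=\alpha z_1+\rho$ for some $\alpha\in[2,4]$ and some $\rho$ with $|\rho|\le(\kappa-1)(3^{-d}|z_{d+2}|+\delta/2)$.*

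Proof. We have $4|z_j|\le|z_{j-1}|+|z_{j+1}|+\delta$. The sequence $\bar z_j=3^{1-j}|z_1|+3^{j-d-2}|z_{d+2}|+\delta/2$ satisfies the reverse inequality, and $\bar z_j\ge|z_j|$ at both ends. A positive maximum of $|z_j|-\bar z_j$ would be at most half of itself. Hence $|z_2|\le\bar z_2$. The lemma follows because $1+\kappa\pm(\kappa-1)/3\in[2,4]$. ◀

Let $E_1,\dots,E_{d+2}$ solve the diagonally dominant system

$$(1+\kappa)E_1+(\kappa-1)E_2=2,\qquad E_{d+2}=0,$$
$$2(1+\kappa)E_j+(\kappa-1)(E_{j-1}+E_{j+1})=0\qquad(2\le j\le d+1).$$

Put $\theta=E_1$. This rational number depends only on $\kappa$ and $d$, and $1/2\le\theta\le1$ by Lemma 5. Also put $\eta=5(\kappa-1)3^{-d}W+2\varepsilon$.

▶ **Lemma 6.** *Let $c=p_j$ be a junction of a run $R$, and suppose that the other run does not drive $c$. Then $|f_j+\theta u_j|\le\eta$.*

Proof. Choose $a$ with $a^\perp=\vec R$, so that $f_j=\tau_{-a,1}-\tau_{a,1}$ and $u_j=v_c\cdot a^\perp$. The contacts $(\pm a,i)$ with $i\le d+1$ lie before the gate of the other run. So they have $|\gamma|\le\varepsilon$ by Lemma 4. Moreover, $W_{\pm a}=0$.

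Let $z_i=\tau_{a,i}-\tau_{-a,i}-u_jE_i$. Subtracting the equations (7) for $a$ and $-a$ shows that $z$ satisfies the hypothesis of Lemma 5 with $\delta=2\varepsilon$. Subtracting the equations (8) gives $|(1+\kappa)z_1+(\kappa-1)z_2|\le2\varepsilon$. Since $|z_{d+2}|\le10W$, we obtain

$$2|z_1|\le2\varepsilon+(\kappa-1)(10\cdot3^{-d}W+\varepsilon)\le2\eta.$$

Finally, $z_1=-(f_j+\theta u_j)$. ◀

At an active junction $c$ with receiver $R$, write the friction impulse of the driver as $\sigma_cy_c\vec R$. Let $Y_c$ be $\mu$ times the sum of the driver's two normal impulses at $c$.

▶ **Lemma 7.** *We have $0\le y_c\le Y_c$. If $Y_c\le W/10$, then $y_c=Y_c$.*

Proof. Choose $a$ with $a^\perp=\sigma_c\vec R$. Then $y_c=\tau_{-a,1}-\tau_{a,1}$, so $y_c\le Y_c$. Also $W_a=W$, $W_{-a}=-W$ and $W_{\pm\vec R}=0$.

By (5) and (7), Lemma 5 applies with $\delta=\varepsilon$ to the sequence $(\tau_{a',j})_j$ in each direction $a'$. With Lemma 4, equation (8) becomes

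$$\bigl|\gamma_{a',1}-(W_{a'}+\alpha_{a'}\tau_{a',1}+\phi)\bigr|\le W/10-\varepsilon,\qquad \alpha_{a'}\in[2,4]. \tag{10}$$

By (5) and (10), if $\phi<-W/10$, then $\tau_{a',1}\ge0$ for all three directions $a'\ne a$. Hence

$$\phi\ge\min(-W/10,\ \kappa\tau_{a,1}). \tag{11}$$

Suppose that $\tau_{a,1}\ge-W/10$. Then $\phi\ge-W/4$ by (11), and (10) gives

$$\gamma_{a,1}-\varepsilon\ge W-4W/10-W/4-W/10>0.$$

So $\tau_{a,1}=-\mu\lambda_{a,1}$. This shows that $\tau_{a,1}\le0$ always holds, and that $\tau_{a,1}=-\mu\lambda_{a,1}$ when $Y_c\le W/10$. The same argument with all signs reversed gives $\tau_{-a,1}\ge0$, with $\tau_{-a,1}=\mu\lambda_{-a,1}$ when $Y_c\le W/10$. ◀

We can now describe what an assembly computes. The *value* of a run $R$ is

$$x_R=b_R+\sum_{c\text{ with receiver }R}\sigma_cy_c .$$

On a run $R$, give *weight* $1+\theta$ to each junction that the other run does not drive, and weight $1$ to every other disc. For an active junction $c$, define its *lever* from the weights on its driver:

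$$h_c=\frac{\text{weight of the discs after }c\ +\ \text{half the weight of }c}{\text{total weight}}\in(0,1).$$

Finally, let

$$\Delta=10J(\kappa-1)3^{-d}W+2\ell^2\varepsilon. \tag{12}$$

▶ **Lemma 8.** *Let $c$ be an active junction with driver $Q$.*

1. *We have $0\le y_c\le2\mu(x_Q^++\Delta)$.*
2. *If $2\mu(x_Q^++\Delta)\le W/10$, then $|y_c-2\mu h_cx_Q^+|\le2\mu\Delta$.*

Proof. Let $Q=(p_1,\dots,p_l)$ have gate $p_\beta$ and weights $w_j$. Put $m_j=w_1+\dots+w_j$ and $x=x_Q$. By Lemma 7, it suffices to prove

$$|\lambda_j-x^+(1-m_j/m_l)|\le\Delta\qquad(\beta\le j<l).$$

Let $I_j=\sum_{i\le j}w_iu_i$. Summing (6) and applying Lemma 6, we get

$$|I_j+\lambda_j-x|\le J\eta\qquad(\beta\le j\le l). \tag{13}$$

Note that $2J\eta+\ell^2\varepsilon\le\Delta$.

For the lower bound, (4) gives $u_i\le u_{i'}+\ell\varepsilon$ whenever $i<i'$. Comparing the weighted averages of $u$ on the two sides of contact $j$ yields $I_j\le(m_j/m_l)I_l+\ell^2\varepsilon$. By (13) and $\lambda_l=0$, we have $\lambda_j\ge x(1-m_j/m_l)-\Delta$. Since $\lambda_j\ge0$, the same holds with $x^+$ in place of $x$.

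For the upper bound, we may assume $\lambda_j>0$. Let $i<j<i'$ be the nearest indices with $\lambda_i=\lambda_{i'}=0$. The velocities $u_{i+1},\dots,u_{i'}$ differ by at most $\ell\varepsilon$, so

$$I_j\ge\frac{m_{i'}-m_j}{m_{i'}-m_i}\,I_i+\frac{m_j-m_i}{m_{i'}-m_i}\,I_{i'}-\ell^2\varepsilon .$$

By Lemma 4, either $i\ge\beta$ or $i=0$. In the first case, (13) gives $\lambda_j\le\Delta$. In the second, it gives $\lambda_j\le x(1-m_j/m_{i'})+\Delta\le x^+(1-m_j/m_l)+\Delta$. ◀

## 4 Hardness for constant accuracy

An instance of *Pure-Circuit* has nodes $1,\dots,n$ and gates on triples of distinct nodes. Each node is an output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to each node so that the following conditions hold.

- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, then both outputs equal it.

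▶ **Theorem 9** ([8, Theorem 2.1])**.** *Pure-Circuit is PPAD-complete.*

We first draw the circuit with short segments. Fix a rational $G\ge72$.

▶ **Definition 10.** A *network* is a finite set of directed axis-parallel segments with integer endpoints and lengths at most $12$, with the following properties and data.

1. Two segments are either disjoint or cross at a right angle at a point interior to both. Each segment $R$ has at most three crossings and a bias $b_R\in[-G,G]$.
2. Some crossings are *links*. A link $e=(Q,R)$ has a driver $Q$, a receiver $R$ and a sign $\sigma_e$. On each segment, the links that it drives come after its other crossings.
3. Every link with a horizontal driver is negative.

Let $h_e$ be the fraction of the driver that lies after $e$, and let $g_e=Gh_e$, so that $6\le g_e\le G$. A *solution* of the network is a vector $(x_R)$ with

$$\Bigl|x_R-b_R-\sum_{e=(Q,R)}\sigma_eg_ex_Q^+\Bigr|\le1\qquad\text{for all }R. \tag{14}$$

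▶ **Lemma 11.** *Finding a solution of a network is PPAD-hard, even if the biases come from a finite set that depends only on $G$.*

Proof. Take a Pure-Circuit instance with $n$ nodes, and a grid of cells $(i,j)\in[2n+1]^2$, where $i$ is the column. Each node $v$ gets four directed *lines*:

- $L^1_v$ goes right along row $v$;
- $L^2_v$ goes up along column $n+1+v$;
- $L^3_v$ goes left along row $n+1+v$;
- $L^4_v$ goes down along column $v$.

A line consists of one segment in each of its cells, called a *piece*, and one *connector* between each two consecutive pieces. For a line in row $j$, the piece in cell $(i,j)$ and the connector between cells $i$ and $i+1$ are

$$[10i-6,\,10i+6]\times\{10j+(i\bmod2)\}\quad\text{and}\quad\{10i+5\}\times[10j-1,\,10j+2].$$

For columns, exchange the two coordinates. Pieces have the direction of their line, and a connector is directed so that it meets the earlier piece first. The only intersections are those of a connector with its two pieces, and that of the two pieces in one cell.

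Each piece drives the next connector, which drives the next piece. A line *feeds* a perpendicular line if its piece drives the other piece in their common cell. We let $L^1_u$ feed $L^2_v$ whenever $u$ is an input of the gate with output $v$. For every $v$, we let $L^2_v$ feed $L^3_v$, $L^3_v$ feed $L^4_v$, and $L^4_v$ feed $L^1_v$. Each line is fed only in its first $n$ cells and feeds only in its last $n$ cells.

All links are negative and all biases are $2$, with two exceptions.

(i) If $v$ is the output of a NOR gate, then the middle piece of $L^1_v$ has bias $-1$. The link into it, whose driver is vertical, is positive.

(ii) If a PURIFY gate has input $u$ and outputs $v<w$, let $e$ be the link by which $L^1_u$ feeds $L^2_v$. The receiver of $e$ has bias $2+g_e/2$.

This is a network with $O(n^2)$ segments. Given a solution, call a segment *high* if $x_R\ge1$ and *low* if $x_R\le0$. Since $g_e\ge6$, inequality (14) implies the following.

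- An ordinary segment is high if all its drivers are low. It is low if some driver has value at least $1/2$.
- A piece of type (i) is high if its driver is high, and low if its driver is low.
- For a piece of type (ii), the preceding connector is low or absent, because its line is not fed earlier. The piece is high if the driver of $e$ has value at most $1/2$, and low if that driver is high.

Give each line the *status* $1$, $0$ or $\bot$ according as its middle piece is high, low or neither. If the status is $1$ or $0$, then all later pieces are high or all are low, respectively.

Consider a line without a piece of type (ii). Its $n$-th piece is high if all lines feeding it have status $0$, and low if one of them has status $1$. The middle piece repeats this outcome if it is ordinary, and reverses it if it has type (i). Consequently, if $L^2_v$ has status $b\in\{0,1\}$, then $L^1_v$ has status $b$ when $v$ is a NOR output, and status $1-b$ when $v$ is a PURIFY output.

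Assign to each node $v$ the status of $L^1_v$. By the preceding paragraph, all NOR gates are satisfied. Consider a PURIFY gate as in (ii). If $u$ is assigned $b\in\{0,1\}$, then $L^2_v$ and $L^2_w$ have status $1-b$, so $v$ and $w$ are assigned $b$.

In general, let $Q$ be the driver of $e$. If $x_Q\le1/2$, then $L^2_v$ has status $1$, and $v$ is assigned $0$. Otherwise, all pieces of $L^1_u$ after $Q$ are high, including the one that feeds $L^2_w$. Then $w$ is assigned $1$. So the PURIFY gates are satisfied as well. ◀

A single junction has gain less than $2\mu$. To amplify, we replace each segment by a bundle of parallel runs.

▶ **Theorem 12.** *For every rational $\mu>0$, there are $\varepsilon>0$ and a finite set $A\subset\mathbb Q^2$ with the following property. For every rational $\kappa\in[1,5/2]$, finding an $\varepsilon$-solution of $\mathrm{Contact}(\mu,\kappa)$ is PPAD-complete, even if $v_p^0\in A$ and $\omega_p^0=0$ for all $p$.*

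Proof. Membership follows from Lemma 1. Put

$$K=\lceil36/\mu\rceil,\qquad G=2\mu K,\qquad J=3K,\qquad W=100\mu G^2+G,\qquad \delta=1/(27G^2).$$

Choose $d\ge500$ with $15J3^{-d}W\le\delta$. Then choose an even integer $H\ge8G^2KD/\delta$, and put $\ell=12H+1$ and $\varepsilon=\delta/(2\ell^2)$. These constants depend only on $\mu$. They satisfy $\ell\varepsilon\le W/1000$, and $\Delta\le2\delta$ by (12).

Take a network from Lemma 11. Replace a segment $R$ from $p$ to $p'$ by the $K$ runs $R_0,\dots,R_{K-1}$, where $R_i$ goes from $Hp+(iD,iD)$ to $Hp'+(iD,iD)$. Each has bias $b_R$. A crossing becomes $K^2$ junctions. If it is a link, these junctions are active and inherit its orientation and sign.

Choose a point of $R$ at half-integer distance from $p$ that separates the links driven by $R$ from its other crossings. Place the gate of $R_i$ at the image of this point. Since $H\ge4KD$, the result is an assembly. Its velocities come from a finite set that depends only on $\mu$.

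Let $c$ be a junction that comes from a link $e$. Its position on its driver differs from the scaled position of $e$ by less than $KD$. The total weight of the driver exceeds its length by at most $3K+1$. Hence

$$|h_c-h_e|\le2KD/H\le\delta/(4G^2). \tag{15}$$

Now take any $\varepsilon$-solution. Vertical runs receive only at negative junctions, so their values are at most $G$ by Lemma 8(1). By the same statement, horizontal runs have values at most $G+3K\cdot2\mu(G+1)\le4G^2$. Since $2\mu(4G^2+1)\le W/10$, Lemma 8(2) applies at every active junction. With (15), a junction $c$ of the link $e=(Q,R)$ with driver $Q_i$ satisfies

$$|y_c-2\mu h_ex_{Q_i}^+|\le2\mu\cdot3\delta.$$

For each segment $R$, define

$$x_R=b_R+\sum_{e=(Q,R)}\sigma_eg_e\cdot\frac1K\sum_{i=0}^{K-1}x_{Q_i}^+ .$$

A run receives at no more than $3K$ junctions, so $|x_{R_i}-x_R|\le9G\delta$ for all $R$ and $i$. Each average in the last display is therefore within $9G\delta$ of $x_Q^+$. The left side of (14) is then at most $3G\cdot9G\delta=1$. Thus $(x_R)$ solves the network, and it is computable from the impulses in polynomial time. ◀

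In space, $\tau_e$ and $\gamma_e$ are vectors in the tangent plane. Coulomb's law requires $\|\tau_e\|\le\mu\lambda_e$, and $\tau_e=-\mu\lambda_e\gamma_e/\|\gamma_e\|$ if $\gamma_e\ne0$. An $\varepsilon$-solution again permits a change of at most $\varepsilon$ in each coordinate of each relative velocity.

▶ **Corollary 13.** *For every rational $\mu>0$, there is $\varepsilon'>0$ such that finding an $\varepsilon'$-solution for identical uniform balls in space is PPAD-hard.*

Proof. Place the instance of Theorem 12 with $\kappa=5/2$ in a coordinate plane. The linear equations for the components in the plane and for those perpendicular to it decouple.

The perpendicular slips are zero in the input. Their coefficient matrix has diagonal entries $2(1+\kappa)=7$. Two contacts of one ball, in directions $a$ and $a'$, give an entry of absolute value $|1+\kappa\,a\cdot a'|$. No two junctions touch, so the off-diagonal absolute values in a row sum to at most $3.5+1.5=5$. Property (5) holds coordinatewise. Applied to a largest perpendicular impulse, it shows that all perpendicular impulses are at most $\varepsilon'/2$ in absolute value.

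Consider a contact whose perturbed slip has a nonzero component in the plane. The component of $\tau_e$ in the plane opposes it and has absolute value at least $\mu\lambda_e-\varepsilon'/2$. Raise that absolute value to $\mu\lambda_e$ at all such contacts. This changes each relative velocity by less than $25\varepsilon'$, so we obtain a planar $26\varepsilon'$-solution. Take $\varepsilon'=\varepsilon/26$. ◀

## 5 Hardness for bounded width

By Theorem 2, a hardness proof at bounded width has to use numbers of high precision. We start from the following result, which is proved in [9] in a stronger form.

▶ **Theorem 14** (Deligkas, Fearnley and Savani [9])**.** *There is a constant $k_0$ for which the following problem is PPAD-hard. The input is a rational $\delta\in(0,1)$ and a map $F:[0,1]^2\to[0,1]^2$, given by a straight-line program with $k_0$ variables in $[0,1]$. The instructions have the forms $x\leftarrow c$, $x\leftarrow\min(y+z,1)$, $x\leftarrow(y-z)^+$ and $x\leftarrow\min(cy,1)$, with rational constants $c\ge0$. The task is to find $\xi\in[0,1]^2$ with $\|F(\xi)-\xi\|_\infty\le\delta$.*

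A *local program* has nonnegative real registers $r_0,\dots,r_{k-1}$ and instructions

$$r_i\leftarrow(\alpha r_i+\alpha'r_j+b)^+,\qquad |i-j|=1,\quad\alpha,\alpha'\in\{-1,0,1\},\quad b\in\mathbb Q.$$

▶ **Lemma 15.** *There is an absolute constant $k\ge2$ such that, given $F$ and $\delta$, one can construct in polynomial time an integer $\Lambda\ge2/\delta$ and a local program with $k$ registers that behaves as follows. If it starts with $(r_0,r_{k-1})=\xi\in[0,1]^2$ and all other registers zero, then it ends with*

$$r_0=\Lambda(\xi_1-F_1(\xi))^+,\qquad r_{k-1}=\Lambda(\xi_2-F_2(\xi))^+.$$

Proof. The sequence $r_i\leftarrow r_i+r_j$, $r_j\leftarrow r_i-r_j$, $r_i\leftarrow r_i-r_j$ exchanges adjacent registers. So we may copy, add and take truncated differences between arbitrary registers. With two spare registers, we can multiply by an integer given in binary by repeated doubling and adding. For a constant $\Lambda\ge0$, we have $\min(y,\Lambda)=\Lambda-(\Lambda-y)^+$.

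We store $\Lambda$ times each variable of the program for $F$, and also $\Lambda\xi_1$ and $\Lambda\xi_2$. Initially $\Lambda=\lceil2/\delta\rceil$. The first three kinds of instruction are simulated directly.

For $x\leftarrow\min(cy,1)$, write $c=c_1/c_2$ with integers $c_1\ge0$ and $c_2\ge1$. Multiply a copy of $\Lambda y$ by $c_1$. Then multiply $\Lambda$ and all other stored numbers by $c_2$, and truncate the copy at the new $\Lambda$. The final $\Lambda$ has polynomially many bits. Two truncated differences complete the program. ◀

▶ **Theorem 16.** *There is an absolute constant $w$ such that, for all rational $\mu>0$ and $\kappa\in[1,5/2]$, finding an exact solution of $\mathrm{Contact}(\mu,\kappa)$ is PPAD-complete on instances of width at most $w$. For $\kappa=1$, this holds even if $V\subseteq\mathbb Z\times[w]$.*

Proof. Membership follows from Lemma 1. For hardness, take $F$, $\delta$ and the program of Lemma 15. Let $K\ge102/\mu^2$ be a fixed even integer, and let $H=8KD$. We choose $W$ and $d$ below, and take $\varepsilon=0$.

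*Bars and links.* We arrange the computation as a brick wall. For an even integer $t^*$, there is a *forward bar* $(t,r)$ whenever $0\le t\le t^*$, $0\le r\le2k$ and $t\equiv r\pmod2$. It may receive signed links from $(t-1,r-1)$ and $(t-1,r+1)$. In the ideal computation, a bar adds a constant to the signed sum of its inputs and outputs the positive part. The constant is $0$ unless specified otherwise.

For $0<t<t^*$, register $r_i$ is held in row $2i$ if $t$ is even and in row $2i+1$ if $t$ is odd. A register can thus read itself and, alternately, its two neighbors. In two steps we can execute any instruction while copying the other registers.

The *input bars* $(0,0)$ and $(0,2k)$ are copied to $r_0$ and $r_{k-1}$ at time $1$. The final contents of these two registers are copied to $(t^*,0)$ and $(t^*,2k)$. We may take $t^*$ linear in the length of the program.

Two chains of *backward bars* return the outputs. The upper chain is

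$$(t^*,2k)\to(t^*,2k+1)\to(t^*-1,2k+2)\to(t^*-2,2k+1)\to\dots\to(0,2k+1)\to(0,2k).$$

The lower chain leads from $(t^*,0)$ to $(0,0)$ in the same way through rows $-1$ and $-2$. The last link of each chain, called its *closing link*, is negative. The other links of the chains are positive. The input bars have constant $1$.

The *level* of a bar $(t,r)$ is $t$ if it is forward and $2t^*+1-t$ if it is backward. Every link other than a closing link raises the level by one. Each bar has at most two incoming and two outgoing links.

*The assembly.* The bar $(t,r)$ becomes a horizontal run at height $3Dr$ between abscissas $(6t-5)H$ and $(6t+5)H$, with its gate in the middle. Forward bars are directed to the right and backward bars to the left.

A link from $Q$ to $R$ becomes a group of vertical runs, called *rungs*. There are $2K$ of them if $Q$ has two outgoing links, and $4K$ if it has one. A rung is directed from $Q$ to $R$ and extends by $D$ beyond each of the two bars. It has bias $0$, and its gate is at distance $D$ after $Q$. The bar $Q$ drives the rung with positive sign, and the rung drives $R$.

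The rungs of a link have the abscissas $iH,\ iH+D,\ iH+2D,\dots$, where

- $i=6t+2+(r\bmod2)$ for a link between times $t,t+1$ and rows $r,r+1$;
- $i=6t^*+2$ for the first link of a returning chain;
- $i=-4$ for a closing link.

Each group spans less than $H/2$. Two rungs with the same abscissa use disjoint pairs of rows, so they are at distance at least $D$. Every bar receives before its gate and drives after it. We therefore have an assembly with $J=12K$.

It remains to give the signs with which the rungs drive $R$. Order the rungs of a link along $\vec Q$, and let $\sigma$ be the sign of the link. The first $K$ rungs get sign $\sigma$, and the next $K$ get $-\sigma$. Any further rungs get the repeated pattern $+,-,-,+$.

Every bar with an outgoing link has total weight $m=10H+1+4K\theta\le81KD$. Within one group, the levers $h_c$ on that bar decrease in steps of $(D+\theta)/m$. Their sum, taken with the signs just chosen, is therefore $\sigma K^2(D+\theta)/m$, wherever the group lies. Every rung drives with the same lever

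$$h'=\frac{D+(1+\theta)/2}{5D+1+\theta}\ge\frac15.$$

Define

$$g=4\mu^2h'K^2(D+\theta)/m.$$

Then $1\le4\mu^2K/405\le g\le\bar g$, where $\bar g=4\mu^2K$. A bar at level $j$ with constant $b$ gets the bias $g^jb$.

*Choice of $W$ and $d$.* All biases are bounded in absolute value by a number $b_*$ that has polynomially many bits and does not depend on $d$, because $g\le\bar g$.

Suppose that $W\ge b_*$ and $\Delta\le1$, and apply Lemma 8(1) to any solution. The input bars are treated separately from the other bars. Their closing links have rungs of both signs, so the sign property does not yet bound their values. We therefore modify the two closing links: **all** $4K$ rungs of a closing link drive the input bar with negative sign. Such a link has the gain

$$g'=4\mu^2h'\sum_ch_c,$$

where $c$ ranges over the junctions of its rungs with their driving bar. Since the levers lie in $(0,1)$, we have $g\le g'\le4\bar g$.

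Now the input bars have values at most $1$. A rung driven by $Q$ has value at most $2\mu(x_Q^++1)$. A bar whose incoming rungs have values at most $X'\ge0$ has value at most $b_*+16\mu K(X'+1)$. Induction on the level gives a bound $X$ on the values of all runs. This bound has polynomially many bits and depends on neither $W$ nor $d$.

Put $W=b_*+20\mu(X+1)$ and $\Delta'=16K\mu(1+2\mu)\Delta$. By (12), we can choose a polynomially bounded $d\ge500$ such that

$$\Delta\le1\qquad\text{and}\qquad(5\bar g)^{2t^*+2}\Delta'\le\delta. \tag{16}$$

If $\kappa=1$, then $\Delta=0$, and we take $d=500$. The numbers $\theta$ and $g$, and hence the whole instance, can be computed in polynomial time.

*Correctness.* Take any solution. By the choice of $W$, Lemma 8(2) applies at every junction. Applying it twice shows that a rung driven by $Q$ at $c$ delivers $4\mu^2h'h_cx_Q^+$, up to an error of $2\mu(1+2\mu)\Delta$. A bar receives from at most $8K$ rungs. Hence every bar $R$ other than an input bar satisfies

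$$\Bigl|x_R-b_R-g\sum_{e=(Q,R)}\sigma_ex_Q^+\Bigr|\le\Delta',$$

and an input bar $R$ with closing link $(Q,R)$ satisfies $|x_R-1+g'x_Q^+|\le\Delta'$.

Let $x_1,x_2$ be the values of the input bars, and let $\xi=(x_1^+,x_2^+)\in[0,1]^2$. Run the ideal computation on $\xi$. By induction on $j$, for a bar $R$ at level $j$, the number $x_R^+$ differs from $g^j$ times the ideal output of $R$ by at most $(3g)^j\Delta'$. Passing through the closing links and using (16), we obtain

$$\bigl|x_i-1+\Gamma_i\Lambda(\xi_i-F_i(\xi))^+\bigr|\le\delta\qquad(i=1,2),$$

where $\Gamma_i\ge1$ is $g^{2t^*+1}$ times the gain of the $i$-th closing link.

If $\xi_i\le F_i(\xi)$, then $\xi_i\ge1-\delta\ge F_i(\xi)-\delta$. If $\xi_i>F_i(\xi)$, then $x_i=\xi_i>0$. In that case $\Lambda(\xi_i-F_i(\xi))\le1+\delta$, and so $\xi_i-F_i(\xi)\le\delta$. Thus $\|F(\xi)-\xi\|_\infty\le\delta$.

*Width.* The bars occupy $2k+5$ rows. All heights lie in an interval of length $(6k+14)D$, and all rungs have abscissas divisible by $D$. A line $x+y=\text{const}$ therefore contains at most $(2k+5)+(6k+15)$ discs. For $\kappa=1$ we have $D=1004$, so the height of the instance is an absolute constant as well. ◀
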